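# Pulse width under strong flow coupling: a square-root lower bound and bistable media that attain it

Claude

*Autonomous unpublished manuscript*

## Abstract

A pulse that deforms the wall of a nerve fibre drives a flow, and this flow carries the chemical that ends the pulse. Misselwitz, Lafon, Julien and Alim added this feedback to the FitzHugh–Nagumo model and found that it narrows pulses at nearly constant velocity until they are lost. We ask what remains of this control when the coupling $\eta$ is large. For $\eta>0$ and excitation threshold $0<a<1/2$, we prove an inequality between width, velocity and coupling that holds for every travelling pulse. At fixed kinetics, and velocity bounded away from zero, it forces the width to grow at least like $\sqrt\eta$. We then show that this order is optimal. For an explicit open set of bistable kinetics, pulses exist for all sufficiently large $\eta$. Their width is asymptotic to a constant times $\sqrt\eta$, while their velocity tends to a positive limit. No separation of time scales is needed, and in part of this set the model without flow has no travelling pulse at all. We do not claim that these pulses are stable.

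## I. Introduction

The FitzHugh–Nagumo (FHN) model describes nerve conduction by two fields, a propagator and a controller. When the controller is slow, its travelling pulses are well understood [2–4]. Real action potentials also deform the fibre and move the fluid inside it. Misselwitz *et al.* [1] modelled this by advecting the controller with a velocity proportional to the gradient of the propagator. They formally derived a width that falls linearly with the coupling $\eta$, at unchanged velocity. In their simulations the region of pulse formation shrinks as $\eta$ grows, and it ends where the kinetics become bistable.

Other couplings have been studied before. Holzer, Doelman and Kaper [5] and Qiao and Zhang [6] treat FHN pulses in a deforming medium, again with a slow controller. Tsyganov *et al.* [7] found numerically that taxis supports new kinds of excitation waves. The closest rigorous work at strong coupling that we know is by Griette, Henderson and Turanova [8]. They show that repulsive chemotaxis speeds up Fisher–KPP fronts, using a porous medium limit. We know of no published theorem on the pulses of Ref. [1] with $\eta\ne0$.

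Here we show how far the control of width at fixed velocity extends. Strong flow cannot keep a pulse narrow without stopping it (Theorem 1). In suitable bistable media it can make a pulse arbitrarily wide at asymptotically constant velocity (Theorem 2). Both results have the scale $\sqrt\eta$. Inside the new pulses the fluid moves faster than the pulse, so their profiles pass through two singular points of the travelling wave equation.

## II. Results

### A. Travelling pulses with an advected controller

The model of Ref. [1] is
$$
u_t=Du_{xx}+f(u)-v,\qquad v_t=bu-\gamma v-\eta\,(vu_x)_x,\tag{1}
$$
with $f(u)=u(1-u)(u-a)$. We assume $D,b,\gamma,\eta>0$ and $0<a<1/2$, and write
$$
F(u)=\int_0^uf,\qquad \beta=b/\gamma,\qquad g(u)=\beta u-f(u).
$$
Let $u_0$ be the zero of $F$ in $(a,1)$.

A *pulse* is a nonzero solution $u\in C^2$, $v\in C^1$ that depends only on $z=x-ct$, with $c>0$ and $(u,u',v)\to0$ as $|z|\to\infty$. Its *width* $\lambda$ is the length of the set $\{u>a\}$. Reference [1] instead marks the back by the maximum of $v$. For the pulses studied there, the two definitions agree up to the thickness of the front and back.

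Put $q=u'$. In the frame of the pulse, the fluid velocity is $y=\eta q-c$ and the controller flux is $J=yv$. Then
$$
Dq'=v-f(u)-cq,\qquad J'=bu-\gamma v.\tag{2}
$$
Two consequences are
$$
\big(J+\gamma Dq+\gamma cu\big)'=\gamma g(u)\tag{3}
$$
and, where $q\neq0$,
$$
\frac{d}{du}\frac{Dq^3}{3}=vq-(f+cq)q.\tag{4}
$$

We compare with the Nagumo equation $Du''+cu'+f(u)=0$. In $u>0$, the stable and unstable manifolds of its origin begin as graphs $q=-Q_+(u)$ and $q=Q_-(u)$. These are the unique positive solutions of
$$
DQ_\pm\frac{dQ_\pm}{du}=-f\pm cQ_\pm,\qquad Q_\pm(0)=0.\tag{5}
$$
Let $h_\pm(c)$ be the first positive zero of $Q_\pm$, and let $c_0=\sqrt{D/2}\,(1-2a)$. We use the following standard phase plane facts (see, e.g., Ref. [9]). Analyticity follows from the analytic dependence of these manifolds on $c$.

- The function $h_+$ is an increasing analytic bijection from $(0,c_0)$ to $(u_0,1)$. For $c\ge c_0$ we have $Q_+>0$ on $(0,1)$, and we set $h_+=1$.
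- The function $h_-$ is continuous and nonincreasing, with values in $[a,u_0)$. It is analytic where $h_->a$.

Integrating Eq. (5) gives, for $c<c_0$,
$$
F(h_+(c))=c\int_0^{h_+}Q_+\,du\ \ge\ c\int_0^{u_0}\sqrt{-2F/D}\,du.\tag{6}
$$

On an interval where $y\neq0$, *downstream* means increasing $z$ if $y>0$ and decreasing $z$ if $y<0$.

**Lemma 1.** *Consider a solution of Eqs. (2) on an interval where $y\ne0$, with $J=0$ at the upstream end, which may be infinite.*

*(i) As long as $u$ keeps one sign downstream of that end, $v$ has the same sign.*

*(ii) If $y>0$, then $J\le b\sqrt{\eta/(6\gamma)}\,\max(u,0)^{3/2}$.*

*Proof.* The downstream derivative of $|y|v$ is $bu-\gamma v$, which gives (i). If $y>0$, then $u$ increases, and $J\le0$ while $u\le0$. Where $J>0$,
$$
\frac{d}{du}\frac{J^2}{2}=\frac yq\,v(bu-\gamma v)\le\frac{\eta b^2u^2}{4\gamma}.
$$
Integration gives (ii). ∎

### B. Pulse width bounded from below by the square root of advection strength

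**Theorem 1.** *Let $D,b,\gamma,\eta>0$ and $0<a<1/2$. Every pulse of Eqs. (1) has $c<c_0$ and*
$$
\lambda+\sqrt D\ \ge\ F(h_+(c))\left(\frac{b}{\sqrt{6\gamma\eta}}+\frac{4c}{27\eta}\right)^{-1}.\tag{7}
$$

Nothing is assumed about the shape of the pulse or the sign of $v$, and the kinetics may be monostable or bistable. Fix $D,a,b,\gamma$ and let $\eta\to\infty$. By Eqs. (6) and (7), pulses with velocity bounded away from zero have width at least of order $\sqrt\eta$. Pulses of bounded width have $c=O(\eta^{-1/2})$.

*Proof.* We show that the front reaches the height $h_+(c)$, and then that the back needs a long distance to climb to it.

*The front.* Near the rest state, Eqs. (2) are a regular system for $(u,q,v)$. Its exponents $\mu$ satisfy
$$
(D\mu^2+c\mu-a)(\gamma-c\mu)=b.
$$
There is no purely imaginary root for any $b\ge0$. Hence, as at $b=0$, exactly one root has negative real part. As $z\to+\infty$, the ratio $q/u$ tends to this root $\mu<0$, and $v/u\to b/(\gamma-c\mu)>0$. Let $z_m$ be the last zero of $q$.

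Suppose that $u<0$ on $[z_m,\infty)$. Since $y(z_m)<0$, every point to the right of $z_m$ with $y\ne0$ has its upstream end in $(z_m,\infty]$. Lemma 1 and continuity give $v(z_m)\le0$. Then $Dq'(z_m)=v-f(u)<0$, which contradicts $q>0$ on $(z_m,\infty)$.

Thus $u>0$, $q<0$ and $v>0$ on $(z_m,\infty)$. There $r=-q$ satisfies
$$
Dr\frac{dr}{du}=v-f+cr.\tag{8}
$$
We have $r>Q_+$ for small $u$, because $D\mu^2+c\mu-a>0$. Since $v>0$, there is no first contact with $Q_+$ while $Q_+>0$. Therefore $u(z_m)\ge h_+(c)$. Moreover $q'(z_m)\le0$ gives $f(u(z_m))\ge v(z_m)>0$. So $u(z_m)<1$ and $c<c_0$.

*The back.* Put $p=\max(y,0)/\eta$ and $\Phi=F(u)+Dp^2/2$. Then
$$
\Phi'=\frac{cf+J}{\eta}-cpq\quad(y>0),\qquad \Phi'=fq\quad(y\le0).\tag{9}
$$

We claim that $\Phi\le0$ wherever $u\le0$. This is clear if $y\le0$. If $y>0$, the upstream end is a finite point with $q=c/\eta$, and $u,v\le0$ in between. The energy $E=F+Dq^2/2$ has $E'=vq-cq^2\le0$ there. Hence $\Phi\le E-Dc^2/(2\eta^2)\le0$.

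Let $z_1$ be the first point with $u=h_+(c)$. Since $\Phi\le0$ near $-\infty$, there is a last zero $z_0$ of $\Phi$ before $z_1$. On $(z_0,z_1)$ we have $\Phi>0$ and $0<u<1$, and $\Phi$ gains at least $F(h_+(c))$.

On the part of this interval where $u>a$, we have $0<f\le4/27$. Equation (9) and Lemma 1 give
$$
\Phi'\le\frac{b}{\sqrt{6\gamma\eta}}+\frac{4c}{27\eta}.
$$
This part has length at most $\lambda$.

Where $u\le a$, we have $-F\ge au^2/8$, so $\Phi>0$ forces $q>p>\frac u2\sqrt{a/D}$. This part is therefore an initial interval on which $u$ increases. On it $f\le0$, so $\Phi$ gains at most
$$
\frac{b}{\sqrt{6\gamma\eta}}\int_0^a 2\sqrt{D/a}\;u^{1/2}\,du<\frac{b\sqrt D}{\sqrt{6\gamma\eta}}.
$$
Adding the two gains proves Eq. (7). ∎

### C. Bistable kinetics attain the square root at a limiting velocity

The kinetics are bistable when $\beta<(1-a)^2/4$. Then $g(u)=u(u-u_1)(u-u_2)$ with $a<u_1<u_2<1$. We assume
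$$
\beta<\frac{(1-a)^2}{4},\qquad F(u_1)>0,\qquad\int_a^{u_2}fg\,du<0.\tag{H}
$$

**Theorem 2.** *Let $D,b,\gamma>0$ and $0<a<1/2$ satisfy (H). For every sufficiently large $\eta$, Eqs. (1) have a pulse whose velocity and width satisfy*
$$
c_\eta\to c_*,\qquad\frac{\lambda_\eta}{\sqrt\eta}\to\int_{h_-}^{h_+}\frac{f(u)\,du}{\sqrt{2\gamma\int_{h_-}^ufg}}\in(0,\infty)\tag{10}
$$
*as $\eta\to\infty$, where $h_\pm=h_\pm(c_*)$. The limit $c_*\in(0,c_0)$ depends only on $D,a,\beta$ and is a zero of*
$$
\Delta(c)=\int_{h_-(c)}^{h_+(c)}fg\,du.\tag{11}
$$

Condition (H) is not narrow. For the value $a=0.02$ used in Ref. [1], bistability means $\beta<0.2401$, and (H) holds whenever
$$
0.01\le b/\gamma\le0.22.
$$
Indeed $u_0=0.03007\ldots$ and $f(u_0)/u_0<0.0098$, so $u_0<u_1$. Next, $f(0.6)/0.6=0.232$, so $u_1<0.6<u_2$. Finally $\int_a^{0.6}fg<0.0161\beta-0.0036<0$, and $fg<0$ on $(0.6,u_2)$.

Flow can be the sole cause of these pulses. At $\eta=0$, the usual energy identity and a Fourier transform give, for any pulse,
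$$
c\int q^2\,dz=\int vq\,dz=\frac1{2\pi}\int\frac{bc\,|\hat q(\xi)|^2}{\gamma^2+c^2\xi^2}\,d\xi.
$$
This requires $b>\gamma^2$. So for $a=0.02$, $b=0.01$ and $0.1\le\gamma\le1$, there is no pulse without flow, and there is one for every sufficiently strong flow.

We now choose $c_*$. Define $c_1<c_2$ by $h_+(c_i)=u_i$. By (H), $\Delta>0$ on $(0,c_1]$ and $\Delta(c_2)<0$. Set
$$
c_*=\inf\{c:\Delta(c)<0\}\in(c_1,c_2).
$$
On the initial interval where $h_->a$, the function $\Delta$ is analytic and not identically zero. On the part of $(c_1,c_2)$ where $h_-=a$, it is strictly decreasing. So it vanishes on no subinterval of $(c_1,c_2)$, and there are $c'<c_*<c''$, arbitrarily close to $c_*$, with
$$
\Delta(c')>0>\Delta(c'').\tag{12}
$$

Fix a small compact interval $I\subset(c_1,c_2)$ around $c_*$. For $c\in I$, define $T(c)\in(u_1,u_2)$ by
$$
\int_{h_-(c)}^{T(c)}fg\,du=0.
$$
Then $T$ is continuous, and $T-h_+$ has the sign of $\Delta$. Let $\Lambda(c)$ be the integral in Eq. (10), taken from $h_-(c)$ to $T(c)$. It converges at both ends, also when $h_-=a$.

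The next sections build the parts of the pulse and join them. Constants $C$ do not depend on $\eta$ or on $c\in I$.

### D. Stagnation points act as sources and sinks

Equations (2) are singular at the *stagnation points* $y=0$. We remove the singularity by a change of independent variable, as is customary for advection–reaction waves [10]. Put
$$
k=y'=\frac\eta D\,(v-f-cq),\qquad q=\frac{y+c}{\eta},
$$
and let $dz=y\,d\sigma$, so that $\sigma$ increases downstream. Then
$$
u_\sigma=yq,\qquad y_\sigma=yk,\qquad v_\sigma=bu-(\gamma+k)v.\tag{13}
$$

For $u>0$ and $y=0$, the last expression is a concave quadratic in $v$ with one positive zero $v_s(u)$. The points $(u,0,v_s(u))$ form a curve of equilibria, with eigenvalues $0$, $k$ and $-(bu/v+\eta v/D)$. At such a point $k$ has the sign of both $\beta u-v$ and $v-f-c^2/\eta$. Adding these two quantities gives
$$
\operatorname{sign}k=\operatorname{sign}\big(g(u)-c^2/\eta\big).\tag{14}
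$$
We call the point a *source* if $k>0$ and a *sink* if $k<0$.

**Lemma 2.**

*(i) Through each source passes a smooth solution of Eqs. (2) that depends continuously on the source and on $c$. It has $y<0$ to the left and $y>0$ to the right.*

*(ii) Follow a solution with $v>0$ downstream as long as $y\ne0$. If $z$ and $q$ stay bounded and $u$ stays in a compact subset of $(0,\infty)$, it tends to an equilibrium with $k\le0$. If this is a sink, the limit depends continuously on the initial point and on $c$.*

*(iii) Two solutions that reach the same sink from $y>0$ and $y<0$ join to a classical solution, provided $\eta\beta u>\gamma D$ at the sink.*

*Proof.* (i) The unstable manifold of the source is a smooth graph over $y$, and $dz=dy/k$ is regular on it.

(ii) The controller stays bounded, because $v_\sigma<0$ for large $v$. So the solution exists for all $\sigma>0$. The derivatives $u'$ and $y'$ are bounded, so $u$ and $y$ converge, and $y\to0$ because $\int|y|\,d\sigma<\infty$. The last of Eqs. (13) gives $v\to v_s$, and the second gives $k\le0$ in the limit. Near a sink the curve of equilibria is normally attracting, which gives the continuity.

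(iii) Differentiating $yv'=bu-(\gamma+k)v$ yields
$$
(v')_\sigma=-\Big(\gamma+2k+\frac{\eta v}{D}\Big)v'+bq+\frac vD\big(\eta f'(u)q+ck\big).
$$
At a sink $k>-\gamma$ and $v>\beta u$, so the first bracket is positive. Hence $v'$ has the same finite limit on both sides. ∎

### E. The front sets the height of the pulse

**Lemma 3.** *Let $\eta\to\infty$ and $c\to\bar c$ in $I$. For large $\eta$, the branch $u>0$ of the stable manifold of the rest state, followed from $z=+\infty$, ends at a sink. Its height $R_+$ tends to $h_+(\bar c)$. The part of the branch with $u>a$ has bounded length.*

*Proof.* By the comparison after Eq. (8), the branch reaches $u=h_+(c)$ with $r\ge Q_+$. Up to that point,
$$
|J|\le b\int_0^{h_+}\frac{u\,du}{Q_+}\le C,\qquad vr\le\frac{|J|}\eta\le\frac C\eta,
$$
and the length with $u>a$ is at most $\int_a^{h_+}du/Q_+\le C$. Since $v\le|J|/c$, Eq. (8) bounds $r$. By Eq. (4), a subsequence of $r^3$ converges uniformly. The limit of $r$ is at least $Q_+$, vanishes at $0$ and solves Eq. (5), so it equals $Q_+$. Thus $q\to0$ at the point where $u=h_+(c)$.

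Let $\tau$ be the distance downstream of this point, and put $p=|y|/\eta$. While $y<0$ and $u<1$, we have $|J|\le C+b\tau$ and
$$
Dp\,p_\tau=\frac{|J|}{\eta}-p\Big(f+\frac{c^2}\eta-cp\Big).
$$
Near $h_+(\bar c)$ we have $f\ge\kappa$ and $g\le-\kappa$ for some $\kappa>0$. On any fixed range of $\tau$, it follows that $p\le\max\{p(0),O(1/\eta)\}$. Hence $q=o(1)$ and $u=h_+(\bar c)+o(1)$ there.

Equation (3) now gives $J\ge-C+\gamma\kappa\tau-o(1)$. Since $J<0$, the branch ends within a bounded distance. By Lemma 2(ii) and Eq. (14), it ends at a sink. ∎

### F. Back and excited domain set the width

**Lemma 4.** *Let $\eta\to\infty$ and $c\to\bar c$ in $I$, and take sources of height $u_*\to0$. For large $\eta$, the branch $y>0$ from the source ends at a sink. Its height $R_-$ tends to $T(\bar c)$. The part of the branch with $u>a$ has length $(\Lambda(\bar c)+o(1))\sqrt\eta$.*

*Proof.* We may pass to subsequences. Write $h_-,T,\Lambda$ for the values at $\bar c$, and fix $\hat u\in(T,u_2)$. Follow the branch until $y=0$ or $u=\hat u$. Along it $q>c/\eta$ and $v>0$, and $0<J\le C\sqrt\eta$ by Lemma 1.

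Where $q\ge1$, the controller $v=J/y$ is bounded. So $Dq\,dq/du=v-f-cq$ gives $q\le C$. By Lemma 2(ii) and Eq. (14), the final height is at least $u_1-o(1)$.

*The back.* Define
$$
M(u)=\int_{u_*}^uv\,du=\frac{Dq^2}2+F(u)+c\int_{u_*}^uq\,du+o(1).\tag{15}
$$
This is bounded. Since $vq=(J+cv)/\eta$, we get $\int vq\,du=O(\eta^{-1/2})$. By Eq. (4), $q$ converges uniformly along a subsequence to some $Q\ge0$ with
$$
\frac{DQ^3}{3}=-\int_0^u(f+\bar cQ)Q\,du.
$$
The inequality $v>0$ also gives $d(DQ^2/2)/du\ge-f-\bar cQ$ in the integrated sense. This excludes a zero of $Q$ in $(0,a)$. So $Q=Q_-$ up to $h_-$. Beyond $a$ the function $Q^3$ is nonincreasing, so $Q=0$ beyond $h_-$. Equation (15) then shows that $M$ converges uniformly to
$$
\bar M(u)=\begin{cases}0,&u\le h_-,\\ F(u)-F(h_-),&u\ge h_-.\end{cases}
$$

*The excited domain.* Put $Z=z/\sqrt\eta$, with $Z=0$ where $u=a/2$, and put $n=J/\sqrt\eta$. For small $\ell>0$, Lemma 1 gives $n\le C\ell^{3/2}$ at $u=\ell$. The distance in $z$ from there to $u=a/2$ stays bounded, because $Q>0$, and $J'\le b$. Hence $n(0)\to0$.

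By Eqs. (2), $\int v\,dz=O(\sqrt\eta)$ on bounded ranges of $Z$. On such ranges, Eq. (3) and $M'=(J+cv)/\eta$ give
$$
n(Z)=\gamma\int_0^Zg(u)\,dZ+o(1),\qquad M=\int_0^Zn\,dZ+o(1).\tag{16}
$$
Let $Z_\infty\le\infty$ be the limit of the final value of $Z$. It is positive, since $\bar M(u_1)>0$. By Helly's theorem, the increasing functions $u(Z)$ converge pointwise along a subsequence to some $\bar u$. On $(0,Z_\infty)$,
$$
\bar n:=\gamma\int_0^Zg(\bar u)\ge0,\qquad\bar M(\bar u)=\int_0^Z\bar n.
$$

For small $Z>0$ we have $a/2\le\bar u<u_1$, so $\bar n>0$. It follows that $\bar u>h_-$ throughout and $\bar u(0+)=h_-$. Thus $f(\bar u)\bar u_Z=\bar n$ and $\bar n_Z=\gamma g(\bar u)$, whence
$$
\bar n^2=2\gamma\int_{h_-}^{\bar u}fg.
$$
This solution reaches $T$ at $Z=\Lambda$, where $\bar n=0$ and $\bar n_Z<0$. Since $\bar n\ge0$, we obtain $Z_\infty\le\Lambda$.

By Eq. (16), the final height tends to $\bar u(Z_\infty-)\le T<\hat u$. So the branch ends with $J=0$, and $\bar n(Z_\infty)=0$. This forces $Z_\infty=\Lambda$ and $R_-\to T$. The end is a sink because $g(T)<0$. Finally, the level $u=a$ is crossed at $Z=o(1)$, because $\bar u>h_-\ge a$. ∎

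### G. The refractory domain returns to rest for a suitable source

It remains to choose the source so that its other branch decays as $z\to-\infty$. This tail is small, but it is fully nonlinear because $\eta q$ is comparable to $c$. It may also oscillate.

**Lemma 5.** *For large $\eta$ there are continuous functions $u_*^-<u_*^+$ on $I$, of size $O(1/\eta)$, such that all heights $u_*\in[u_*^-(c),u_*^+(c)]$ are sources. On this region of the $(c,u_*)$ plane there is a continuous function $\Theta$ with the following properties.*

*(i) It is negative for $u_*=u_*^-$ and positive for $u_*=u_*^+$.*

*(ii) If $\Theta=0$, the branch $y<0$ from the source extends to $z=-\infty$, tends to the rest state, and has $\sup|u|\le C/\eta$.*

*Proof.* Change $f$ outside a neighbourhood of $0$ so that $-2a\le f'\le-a/2$ everywhere. The bound in (ii) will show that this has no effect for large $\eta$. Place the source at $z=0$ and set
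$$
s=-\frac zc,\qquad(U,V)=\frac\eta{c^2}(u,v),\qquad\delta=\frac D{c^2},\qquad\psi(U)=-\frac\eta{c^2}f\Big(\frac{c^2U}\eta\Big).
$$
Then $a/2\le\psi'\le2a$. With $P=\dot U$, $Y=1+P=-y/c$ and $W=YV$, Eqs. (2) become
$$
\delta\dot P=P+\psi(U)+V,\qquad\dot W=bU-\gamma V.\tag{17}
$$
The branch starts at $U=U_*$, $Y=W=0$, and enters $Y>0$. By Eq. (14), the sources are the values $U_*>U_c$, where $\beta U_c+\psi(U_c)=1$.

*An order and a Lyapunov function.* With $m=W+\gamma\delta Y$, Eqs. (17) read
$$
\begin{aligned}
\dot U&=Y-1,\\
\delta Y\dot Y&=m+Y\,(Y-1+\psi-\gamma\delta),\\
\dot m&=\gamma\,(\beta U+\psi+Y-1).
\end{aligned}\tag{18}
$$
In the convex region $Y>0$, all off-diagonal entries of the Jacobian for $X=(U,Y,m)$ are nonnegative. By Kamke's theorem [11], solutions that are ordered componentwise remain ordered.

Next, with $\Psi=\int_0^U\psi$, put
$$
H=\frac{bU^2}2+\gamma\Psi-PW-\frac{1+\gamma\delta}2P^2-\frac{P^3}3-\psi\Big(P+\frac{P^2}2\Big).
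$$
Differentiation along Eqs. (17) gives
$$
\dot H=-\delta Y\dot P^2-\psi'P^2\Big(1+\frac P2\Big)-\gamma P^2\le-\gamma P^2.\tag{19}
$$

By Eqs. (18), $U^2+Y^2+m^2$ grows at most exponentially. So if a branch ends at a finite time $s_e$, then $X$ has a limit there with $Y=0$. Necessarily $m(s_e)\le0$.

Let $B$ be the set of $(c,U_*)$ whose branch ends in finite time. Let $A$ be the set whose branch enters $\{U,P,W>0\}$. This region is forward invariant, and $U\to\infty$ in it. So $A$ is open and disjoint from $B$.

*Step 1: outside $A\cup B$ the branch tends to rest.* At a zero of $P$ we have $bU^2/2\le H\le H(0)$. So $U$ is bounded unless it eventually tends monotonically to $\pm\infty$. If $U\to+\infty$, then $W$ becomes positive and the parameters lie in $A$. If $U\to-\infty$, then $W$ becomes negative and $\delta\dot P\le\psi\to-\infty$, contradicting $P>-1$. Thus $U$ is bounded.

The derivative of $m-\gamma U$ is now bounded, so $m$ varies by a bounded amount on intervals of length two. If $m$ were very large and positive on such an interval, Eqs. (18) would make $Y$ large on its second half. This contradicts the bound on $U$. If $m$ were very large and negative, take a point of the first half with $Y\le1+2\sup|U|$. From there $Y$ would fall to zero within unit time. Hence $m$ is bounded. So is $Y$, since a sufficiently large $Y$ increases forever.

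Equation (19) gives $\int P^2<\infty$. As $Y^2$ is Lipschitz, $P\to0$. The only invariant subset of $\{P=0\}$ is the rest state $X_0=(0,1,\gamma\delta)$. Therefore $X\to X_0$, and
$$
\sup|U|\le\max\big\{U_*,\sqrt{2H(0)/b}\big\}.\tag{20}
$$

*Step 2: $B$ is open.* If $m(s_e)<0$, multiply the vector field by $Y$. The resulting smooth field crosses $Y=0$ transversally, so nearby branches also end.

Suppose that $m(s_e)=0$. On the line $Y=W=0$, the function $H$ increases with $U\ge0$. So Eq. (19) gives $U(s_e)<U_*$. For some $s_1$ near $0$ and $s_2$ near $s_e$, we therefore have $X(s_2)<X(s_1)$ in every component. This inequality persists for nearby parameters.

If such a nearby branch were global, Kamke's theorem would give $X(s+s_2-s_1)\le X(s)$ for $s\ge s_1$. Then $U$ would be bounded above, so Step 1 would apply, and $X(s_1)>X_0$ in every component. Comparison with $X_0$ would give $P\ge0$, and thus $U\ge U(s_1)>0$, for all later times. This contradicts $X\to X_0$.

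*Step 3: large sources lie in $A$.* Take $U_*=K:=1+2(2+\max_I\delta)/a$. For $s\le1$ we have $U\ge K-1$ and $V>0$. Hence $\dot P>1$, and $U,P,W>0$ at $s=1$.

*Step 4: sources close to $U_c$ lie in $B$, uniformly for $c\in I$.* Otherwise, keeping $\eta$ fixed, take a sequence of global branches with $U_*-U_c\to0$. By the Arzelà–Ascoli theorem, a subsequence of $(U,Y^2,m)$ converges on $[0,1]$. The limit solves the integrated form of Eqs. (18), has $Y\ge0$, and starts at $(U_c,0,0)$.

Put $S(s)=\int_0^sY\ge0$. For small $s$ we have $U\le U_c-s/2$, so $m\le-bs^2/4+\gamma S$. Also $1-\psi+\gamma\delta-Y\ge\kappa>0$, since $1-\psi(U_c)=\beta U_c$. Integrating the second of Eqs. (18) gives
$$
\kappa S\le-\frac{bs^3}{12}+\gamma sS.
$$
This is impossible for $0<s<\kappa/\gamma$.

To finish, take the region $U_c+\varepsilon\le U_*\le K$, with $\varepsilon>0$ supplied by Step 4. With complements taken in this region, set
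$$
\Theta=\operatorname{dist}(\cdot,A^{\mathsf c})-\operatorname{dist}(\cdot,B^{\mathsf c}).
$$
This function is positive on $A$, negative on $B$, and zero elsewhere. The bound (20) is uniform in $\eta$, which gives $\sup|u|\le C/\eta$. ∎

### H. Matching the parts selects the velocity

*Proof of Theorem 2.* Take $c',c''\in I$ as in Eq. (12), and restrict the region of Lemma 5 to $c'\le c\le c''$. For large $\eta$, Lemmas 3 and 4 and compactness of $I$ show that $R_+(c)$ and $R_-(c,u_*)$ are defined on the whole region. They are continuous by Lemma 2.

Since $T-h_+$ has the sign of $\Delta$, the difference $R_--R_+$ is positive on the edge $c=c'$ and negative on the edge $c=c''$. The function $\Theta$ has opposite signs on the other two edges. The Poincaré–Miranda theorem [12] states that two continuous functions on a rectangle with these sign properties have a common zero.

At this zero, the solution through the source decays to the left by Lemma 5. To the right it reaches the same sink as the front, and Lemma 2(iii) joins the two. This is a pulse with $c\in(c',c'')$.

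Letting $c',c''\to c_*$ sufficiently slowly as $\eta\to\infty$ gives $c_\eta\to c_*$. The tail contributes nothing to the width, and the front contributes $O(1)$. By Lemma 4, $\lambda_\eta/\sqrt\eta\to\Lambda(c_*)$. Since $T(c_*)=h_+(c_*)$, this is Eq. (10). ∎

## III. Conclusion

At fixed kinetics and velocity bounded away from zero, no pulse can be narrower than a constant times $\sqrt\eta$ when the positive coupling $\eta$ is large. The narrowing found in Ref. [1] is therefore an effect of moderate coupling. Under condition (H), the square root is attained, so flow changes the width by an unbounded factor while the velocity converges.

The mechanism differs from that of the classical pulse. The controller is produced in excess in the rear of the excited domain, where $u<u_1$. It is carried forward faster than the pulse and is degraded where $u>u_1$. The balance $\Delta(c)=0$ fixes the limiting velocity, and the distance over which the flow can carry the controller fixes the width.

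We have not determined the best constant in Theorem 1, and we have not treated negative coupling. Theorem 2 gives no pulses in monostable media and does not address stability. We expect its pulses to be unstable, like the slow FHN pulse, because their excited domain passes through the unstable equilibrium $u_1$. They are thus consistent with the simulations of Ref. [1]. Theorem 1 applies to stable and unstable pulses alike.
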